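# High-Multiplicity Scheduling in Single-Exponential Time for Almost All Processing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many scheduling problems ask for $m$ integer points of a polytope $P=\{z\in\mathbb R^N_{\ge0}\mid Az=b\}$ whose sum lies in a polyhedron $Q$. Within this framework, Jansen, Kahler and Zwanger (2024) solved $P||\{C_{\max},C_{\min}\}$ with $d$ job types in time $(\log p_{\max})^{2^{O(d)}}\langle I\rangle^{O(1)}$, and $P||C_{\rm envy}$ with an extra factor $p_{\max}$. The first factor has since been lowered to $2^{2^{O(d)}}$, which is optimal in the worst case unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. We show that few processing time vectors require doubly exponential time. We use three tools:

- A geometric balancing result confines an optimal solution to a box that is small or has a Diophantine obstruction to further balancing.
- For random coefficients, boxes with such an obstruction contain few configurations.
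- Solutions have small support if the box contains few configurations, or if the columns of $A$ have few subset sums.

For any fixed multiplicities and machine count, and all but a $\delta$-fraction of the vectors $p\in\{1,\dots,\Delta\}^d$, we solve all three problems exactly in time $(d/\delta)^{O(d)}\langle I\rangle^{O(1)}$. If the multiplicities and machine count may depend on $p$, the bound is $(d\log(\Delta)/\delta)^{O(d)}\langle I\rangle^{O(1)}$. Both results have smoothed versions, and the second has an analogue for random matrices $A$. Finally, for every $p$, we replace $2^{O(d)}$ in the best worst-case bound by a polynomial in the number of distinct subset sums of $p_1,\dots,p_d$.

## 1 Introduction

A production plan often consists of very many copies of a few kinds of jobs. It can be written down as $d$ processing times $p=(p_1,\dots,p_d)$, multiplicities $n=(n_1,\dots,n_d)$ and a number $m$ of identical machines, all in binary. We study how the time needed to find an optimal schedule depends on $d$. The objectives are to minimize the largest load ($C_{\max}$), to maximize the smallest load ($C_{\min}$), or to minimize their difference ($C_{\rm envy}$).

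The standard approach is due to Goemans and Rothvoss [GR20]. A *PQ-representation* (PQ-R) describes the possible contents of one machine by a polytope $P=\{z\in\mathbb R^N_{\ge 0}\mid Az=b\}$ and the demand by a polyhedron $Q$. Jansen, Kahler and Zwanger [JKZ24, Thm. 5] solved PQ-Rs with a running time whose dominant factor, for $O(N)$ constraints, is $(N\log\|A\|_\infty)^{2^{O(N)}}$. For $P||\{C_{\max},C_{\min}\}$ they obtained $(\log p_{\max})^{2^{O(d)}}\langle I\rangle^{O(1)}$, where $\langle I\rangle$ is the encoding length. Their bound for $C_{\rm envy}$ is larger by a factor $p_{\max}$ [JKZ24, Thm. 1].

Koana and Kumabe [KK26] then proved that bin packing is fixed-parameter tractable in $d$. Building on their work, Jansen, Ohnesorge and Schumacher [JOS26] solved PQ-Rs in time $2^{2^{O(N)}}$ times a polynomial. This gives $2^{2^{O(d)}}\langle I\rangle^{O(1)}$ for $C_{\max}$ and $C_{\min}$. For $C_{\rm envy}$, trying all values of the smallest load again costs a factor $p_{\max}$.

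No algorithm solves all instances of $P||C_{\max}$ in time $2^{2^{o(d)}}\langle I\rangle^{O(1)}$ unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$ (see [JOP25] and [JOS26, Remark 2]). Removing an exponential therefore requires distinguishing between instances.

*Our Contributions.* Let $\Delta\ge2$ and $\varphi\ge1$. A random integer vector or matrix with entries in $[-\Delta,\Delta]$ is *$\varphi$-smooth* if its entries are independent and each takes any given value with probability at most $\varphi/\Delta$. The uniform distribution on $\{1,\dots,\Delta\}^d$ has $\varphi=1$. Adding uniform noise of magnitude $\varepsilon\Delta$ to arbitrary processing times gives $\varphi=O(1/\varepsilon)$.

The first tool (Section 3) is a balancing result, which leads to an exact algorithm. The second tool (Section 4) is a counting argument that bounds its running time. Together they give our main result.

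**Theorem 1.** *There is a deterministic algorithm that solves every instance of $P||\{C_{\max},C_{\min},C_{\rm envy}\}$ optimally and has the following properties. Let $d\ge2$, let $p\in\{1,\dots,\Delta\}^d$ be $\varphi$-smooth, and let $0<\delta<1$.*

*(a) For every fixed $n$ and $m$, with probability at least $1-\delta$, it runs in time*
$$(d\varphi/\delta)^{O(d)}\langle I\rangle^{O(1)}.$$

*(b) With probability at least $1-\delta$, it runs for all $n$ and $m$ simultaneously in time*
$$(d\varphi\log(\Delta)/\delta)^{O(d)}\langle I\rangle^{O(1)}.$$

For almost all $p$, part (a) replaces the best known parameter dependence $2^{2^{O(d)}}$ by $d^{O(d)}$. Part (b) lowers the exponent $2^{O(d)}$ of [JKZ24] to $O(d)$, even against an adversary who picks $n$ and $m$ after seeing $p$. Neither bound has a factor $p_{\max}$ for $C_{\rm envy}$, and no relation between $\Delta$, $d$, $n$ and $m$ is assumed.

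The third tool (Section 5) bounds the number of distinct points in a solution. It carries part (b) over to the general framework, with a polynomial exponent.

**Theorem 2.** *There is a deterministic algorithm that solves every PQ-R and has the following property. Let $A\in\{-\Delta,\dots,\Delta\}^{M\times N}$ be $\varphi$-smooth, $M<N$, and $0<\delta<1$. With probability at least $1-\delta$, it solves all PQ-Rs with matrix $A$ in time*
$$(2\varphi\log(\Delta)/\delta)^{N^{O(1)}}\,(\langle P\rangle+\langle Q\rangle+\log m)^{O(1)}.$$

The same tool strengthens the worst-case bound. Let $\sigma(A)=|\{Ae\mid e\in\{0,1\}^N\}|$, and let $\sigma(p)$ be the number of distinct subset sums of $p_1,\dots,p_d$, each taken at most once.

**Theorem 3.** *Every PQ-R can be solved in time $2^{\sigma(A)N^{O(1)}}(\langle P\rangle+\langle Q\rangle+\log m)^{O(1)}$. Every instance of $P||\{C_{\max},C_{\min}\}$ can be solved in time $2^{\sigma(p)d^{O(1)}}\langle I\rangle^{O(1)}$, and every instance of $P||C_{\rm envy}$ in $p_{\max}$ times this bound.*

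Since $d<\sigma(p)\le2^d$, this is never worse than $2^{2^{O(d)}}\langle I\rangle^{O(1)}$, and it can be exponentially better. Suppose that all $p_j$ have the form $a_0+c_1a_1+\dots+c_ka_k$ with $c_i\in\{0,\dots,L\}$. Then $\sigma(p)\le(d+1)(dL+1)^k$. For constant $k$ and $L=d^{O(1)}$, the parameter dependence is $2^{d^{O(1)}}$, however large the $a_i$ are. Running the algorithms of Theorems 1 and 3 in parallel gives both guarantees at once.

*Related Work.* The balancing lemma of Govzmann, Mnich and Omlor (see [JKZ24]) bounds the difference between two machines by $O(p_{\max})$ jobs of each type. With algorithms for integer linear programs (ILPs) with few rows [EW20, JR23], it gives time $(dp_{\max})^{O(d)}\langle I\rangle^{O(1)}$. Theorem 1 recovers this bound for $\varphi=\Delta$. Our dynamic program is the halving scheme of Jansen and Rohwedder [JR23].

Smoothed analysis is due to Spielman and Teng [ST04]. Our model is a discrete version of that of Beier and Vöcking [BV06]. Lattice methods solve almost all subset sum instances and bounded ILPs whose coefficients are sufficiently large compared with the variable bounds [FK89, PT09]. Those results concern a single ILP, whereas we have $m$ coupled copies and no assumption on the size of the coefficients. Our balancing proof uses Gomory's group [Gom69] and the alternative between rounding and flatness that underlies Lenstra's algorithm [Len83].

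The exchanges in Section 5 refine those of Eisenbrand and Shmonin [ES06]. The passage from small support to an algorithm is the method of [KK26, JOS26]. Nederlof et al. [NPSW21] used the number of subset sums of the full item list as a parameter for bin packing.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. The smallest power of two that is at least $\max\{1,x\}$ is denoted by $\lceil x\rceil_2$, and the distance from $\alpha$ to the nearest integer by $\|\alpha\|_{\mathbb T}$. Inequalities such as $|v|\le s$ between vectors hold coordinatewise. The largest absolute entry of $A$ is $\|A\|_\infty$, and $A_j$ is its $j$-th column.

*PQ-Rs.* A PQ-R consists of a bounded set $P=\{z\in\mathbb R^N_{\ge0}\mid Az=b\}$ with $A\in\mathbb Z^{M\times N}$ and $b\in\mathbb Z^M$, a rational polyhedron $Q$, and an integer $m\ge1$. Solving it means finding $m$ points of $P\cap\mathbb Z^N$ with sum in $Q$, or deciding that there are none. Solutions and schedules are returned as lists of points with multiplicities.

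*Known Results.* We use the following facts.

1. An ILP with $k$ variables can be solved in time $k^{O(k)}$ times a polynomial [Kan87]. Hence the integer points of a polytope can be listed with this cost per point.
2. Every $v\in\mathbb Z^N$ with $Av=0$ is a sum of integer kernel vectors that are sign-compatible with $v$ and have $\ell_1$-norm at most $(2M\|A\|_\infty+1)^M$ [EHK18].
3. For a lattice in $\mathbb R^k$, the covering radius times the length of a shortest nonzero dual vector is at most $k/2$ [Ban93].
4. Vectors in $\mathbb R^N$ of norm at most $1$ with sum $0$ can be ordered so that all partial sums have norm at most $N$. This holds for every norm [GS80].

*Boxes.* For a positive integer vector $s$, let
$$V(s)=|\{v\in\mathbb Z^N\mid Av=0,\ |v|\le s\}|.$$
For every $c\in\mathbb R^N$ and every integer $\lambda\ge1$,
$$|\{v\in\mathbb Z^N\mid Av=0,\ |v-c|\le\lambda s\}|\le(2\lambda)^NV(s).\tag{1}$$
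To see this, cover the region by $(2\lambda)^N$ boxes with side lengths $s$ and take differences within each box.

*Balanced Decompositions.* Let $X=\{z\in\mathbb Z^N\mid Az=b,\ \ell\le z\le u\}$, where $u_j=\infty$ is allowed. A *decomposition* of $y$ is a list $z^1,\dots,z^m\in X$ with sum $y$. It is *balanced* if it minimizes $\sum_i\|z^i\|_2^2$ for the given $y$ and $m$. Its *ranges* are $r_j=\max_iz^i_j-\min_iz^i_j$.

**Lemma 1.** *A balanced decomposition has $r_j\le(2M\|A\|_\infty+1)^M$ for all $j$.*

*Proof.* Suppose that two of its points $z,z'$ differ by more in coordinate $j$. Decompose $z-z'$ by Fact 2. At least two summands are nonzero in coordinate $j$; let $g$ be one of them. The points $z-g$ and $z'+g$ lie coordinatewise between $z$ and $z'$, so they belong to $X$. Using them instead changes the sum of squares by $-2g^T(z-z'-g)<0$, a contradiction. ∎

For scheduling we use $N=d+1$, $A=(p^T,-1)$ and $b=0$. A machine with job vector $x\ge0$ is the point $(x,p^Tx)$, and a schedule is a decomposition of $y=(n,p^Tn)$.

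## 3 Tool 1: A Geometric Balancing Result

A *basis* is a set $B\subset[N]$ of $M$ columns such that $A_B$ is nonsingular. Put $F=[N]\setminus B$ and $G=\mathbb Z^M/A_B\mathbb Z^M$, and let $g_j\in G$ be the class of $A_j$. A vector $v\in\mathbb Z^F$ extends to an integer kernel vector of $A$ exactly if $\sum_{j\in F}v_jg_j=0$. The extension is unique.

For an integer $\kappa\ge1$, we call $B$ *$\kappa$-regular* if
$$\|A_B^{-1}A_j\|_\infty\le\kappa\quad\text{and}\quad[G:\langle g_j\rangle]\le\kappa\qquad\text{for all }j\in F.$$
A *character* is a homomorphism $\chi:G\to\mathbb R/\mathbb Z$. For a $\kappa$-regular basis, at most $\kappa$ characters vanish on a given $g_j$, and each of them has order at most $\kappa$. We set $\gamma=16N^5\kappa$.

**Definition 1.** A *frame* is a pair $(B,s)$ of a basis and a vector $s\in\{1,2,4,\dots\}^N$. We write $S=\min_{j\in B}s_j$. A *witness* for the frame is a character $\chi$ with
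$$0<\|\chi(g_j)\|_{\mathbb T}\le\gamma^2/s_j\qquad\text{for all }j\in F.$$
The frame *fits* a decomposition with ranges $r$ if

1. $r\le s$ and $\max_js_j=\lceil\max_jr_j\rceil_2$;
2. every $j$ has $s_j=\lceil r_j\rceil_2$, or else $\ell_j=0$, $u_j=\infty$ and $s_j\le\lceil\max_iz^i_j\rceil_2$;
3. $s_j\|A_B^{-1}A_j\|_\infty\le2N\kappa S$ for all $j\in F$.

The characters are the maps $a\mapsto c^TA_B^{-1}a \bmod 1$ with $c\in\mathbb Z^M$, and their values are multiples of $1/|G|$. So we can test for a witness by solving one ILP in $N$ variables for each of $2^{|F|}$ sign patterns.

**Proposition 1.** *Let $B$ be $\kappa$-regular and let $(B,s)$ fit a balanced decomposition. Then $S\le\gamma^3$ or the frame has a witness.*

*Proof.* Assume that $S>\gamma^3$ and that there is no witness. Let
$$T=\{j\in F\mid s_j>\gamma^2\},\qquad\Lambda=\Big\{v\in\mathbb Z^T\ \Big|\ \sum_{j\in T}v_jg_j=0\Big\}.$$

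We first show that $\Lambda$ has a point close to any target. Suppose that a nonzero dual vector $\omega\in\Lambda^*$ satisfies $|\omega_j|\le\gamma/s_j$ for all $j\in T$. It defines a character of $\mathbb Z^T/\Lambda\cong\langle g_j\mid j\in T\rangle$. This extends to a character $\chi$ of $G$ with $\chi(g_j)=\omega_j\bmod1$ for $j\in T$. Some coordinate has $0<|\omega_j|<1/\gamma$, so the order of $\chi$ exceeds $\kappa$. Hence $\chi$ vanishes on no $g_j$ with $j\in F$. The upper bound required of a witness is trivial outside $T$. Thus $\chi$ is a witness, contrary to our assumption.

So no such $\omega$ exists. Divide coordinate $j$ by $s_j$ and apply Fact 3. It follows that every point of $\mathbb R^T$ has a point of $\Lambda$ within distance $Ns_j/(2\gamma)$ in each coordinate $j$.

Next we rebalance a few points. Choose $h\le2N$ members of the decomposition that include a minimizer and a maximizer of every coordinate. Call them $z^1,\dots,z^h$, and let $\bar z$ be their average. For $i<h$, choose $v^i\in\Lambda$ with $|z^i_j+v^i_j-\bar z_j|\le Ns_j/(2\gamma)$ for all $j\in T$. Put $v^h=-\sum_{i<h}v^i$. Extend each $v^i$ to an integer kernel vector that is zero on $F\setminus T$, and set $\tilde z^i=z^i+v^i$. The sum of the $h$ points is unchanged.

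Consider a deviation $e=\tilde z^i-\bar z$. The $h$ deviations sum to zero, so $|e_j|\le N^2s_j/\gamma$ on $T$, also for $i=h$. On $F\setminus T$ we have $|e_j|\le r_j\le\gamma^2<S/\gamma$. Since $Ae=0$, regularity and condition 3 give
$$\|e_B\|_\infty\le\sum_{j\in F}|e_j|\,\|A_B^{-1}A_j\|_\infty\le N\cdot\frac{N^2}{\gamma}\cdot2N\kappa S=\frac S{8N}.$$
Hence $|e_j|\le s_j/(8N)$ for all $j\in J:=B\cup T$. No other coordinate has changed.

For $j\in J$ we have $s_j>1$. By condition 2 and the choice of the $h$ points, $\bar z_j$ is farther than $s_j/(4N)$ from both $\ell_j$ and $u_j$. Therefore all $\tilde z^i$ lie in $X$.

Finally, let $s^*=\max_js_j$. By condition 1, some coordinate has range greater than $s^*/2>\gamma^2$, and this coordinate lies in $J$. Consequently,
$$\sum_{i\le h}\sum_{j\in J}(z^i_j-\bar z_j)^2>\frac{(s^*)^2}8,\qquad\sum_{i\le h}\sum_{j\in J}(\tilde z^i_j-\bar z_j)^2\le2N^2\Big(\frac{s^*}{8N}\Big)^2=\frac{(s^*)^2}{32}.$$
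The sum of squares has decreased, a contradiction. ∎

We now turn to scheduling. A schedule *lies within* $s$ if each of its points satisfies $|z-y/m|\le s$. This holds whenever $r\le s$.

**Lemma 2.** *For each of the three objectives, a best schedule lying within $s$, if there is one, can be found in time $d^{O(d)}V(s)^{O(1)}(\langle I\rangle+\log\|s\|_\infty)^{O(1)}$.*

*Proof.* List the nonnegative integer kernel vectors $z$ with $|z-y/m|\le s$. By (1), there are at most $2^NV(s)$. Try every interval whose endpoints are loads of listed vectors, and let $D_1$ consist of the listed vectors with load in this interval. For $c\ge2$ define
$$D_c=\{z\in D_{\lfloor c/2\rfloor}+D_{\lceil c/2\rceil}\mid|z-cy/m|\le2Ns\}.$$
Computing $D_m$ involves $O(\log m)$ of these sets, each of size at most $(4N)^NV(s)$.

Every element of $D_c$ is a sum of $c$ elements of $D_1$. Conversely, let $y$ be a sum of $m$ elements of $D_1$. Apply Fact 4 to their deviations from $y/m$, with the norm $\max_j|v_j|/s_j$. In the resulting order, the sum of any $c$ consecutive points lies within $2Ns$ of $cy/m$. By induction it belongs to $D_c$, so $y\in D_m$. A schedule is recovered by storing one splitting per element and passing multiplicities down from $D_m$. ∎

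Trying all frames would cost $(\log p_{\max})^{\Theta(d)}$. To avoid this, we start from polynomially many frames determined by $n$ and $m$.

Let $\beta=n/m$, and let $x^\circ$ be obtained by rounding each entry of $\beta$ to a nearest integer. For $k\in[d]$ and powers of two $S,t,\mu$, the *base frame* $(\{k\},s^\circ)$ has $s^\circ_k=S$, $s^\circ_N=t$ and
$$s^\circ_j=\min\{S,\lceil a_j\rceil_2\}\quad(j\in[d]\setminus\{k\}),\qquad\text{where }a_j=\max\Big\{\beta_j,\frac{|n_j-mx^\circ_j|}\mu\Big\}.$$
It is *active* if some $x\in\mathbb Z^d\setminus\{x^\circ\}$ satisfies
$$|p^T(x-\beta)|\le t\quad\text{and}\quad|x_j-\beta_j|\le4ds^\circ_j\quad\text{for all }j\in[d]\setminus\{k\}.$$
This can be tested with $2d$ ILPs. An *enlargement* of the base frame is a frame $(\{k\},s)$ with $s_N=t$ and $s^\circ_j\le s_j\le S$ for all $j\in[d]$.

*The Algorithm.* If $\beta$ is integral, give $\beta$ to every machine. Otherwise, let $\kappa$ be the least integer that bounds $p_j/p_k$ and $\gcd(p_j,p_k)$ for all $j\ne k$. Then every basis $\{k\}$ with $k\in[d]$ is $\kappa$-regular.

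1. Apply Lemma 2 to $s=(\gamma^3,\dots,\gamma^3,4p_{\max})$.
2. For every active base frame with $S,t\le4p_{\max}$ and $\mu\le2m$, list all enlargements that have a witness. Apply Lemma 2 to each of them.
3. Return the best schedule found.

**Lemma 3.** *The algorithm returns an optimal schedule. If $\mathcal L$ is the set of frames listed in step 2, it runs in time*
$$\Big((d\kappa)^d+\sum_{(B,s)\in\mathcal L}V(s)\Big)^{O(1)}\langle I\rangle^{O(1)}.$$

*Proof.* A witness remains one when $s$ decreases. We can therefore list the enlargements in step 2 by a graph search from $s^\circ$ that doubles one entry at a time. This takes at most $d$ witness tests per listed frame, plus one per base frame. In step 1 we have $V(s)\le(3\gamma^3)^d$. The time bound follows.

For correctness, take an optimal schedule. Let $\ell_N$ and $u_N$ be its smallest and largest load, and put $\ell_j=0$, $u_j=\infty$ for $j\le d$. A balanced decomposition for these bounds is again optimal. Let $x^1,\dots,x^m$ be its job vectors and $U_j=\max_ix^i_j$. Let $k$ be a job type of largest range, and set
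$$S=\lceil r_k\rceil_2,\qquad s_N=t=\lceil r_N\rceil_2,\qquad s_j=\min\{S,\lceil U_j\rceil_2\}\quad(j\in[d]).$$
Then $s_k=S$, and $S,t\le4p_{\max}$ by Lemma 1. The frame $(\{k\},s)$ fits the decomposition. Conditions 1 and 2 are immediate, and condition 3 follows from $p_j/p_k\le\kappa$ and $t\le2dp_{\max}S$.

If $S\le\gamma^3$, step 1 finds an optimal schedule. Otherwise the frame has a witness by Proposition 1. It remains to show that it is an enlargement of an active base frame.

Let $m'\ge1$ be the number of machines with $x^i\ne x^\circ$, and take $\mu=\lceil m'\rceil_2$. Since $U_j$ is an integer with $U_j\ge\beta_j$, we have $0\le x^\circ_j\le U_j$. Hence $|n_j-mx^\circ_j|\le m'U_j$. This gives $a_j\le U_j$ and so $s^\circ\le s$.

On these $m'$ machines, the average number of jobs of type $j$ is
$$x^\circ_j+\frac{n_j-mx^\circ_j}{m'}\le\beta_j+\frac12+2a_j\le4\lceil a_j\rceil_2.$$
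One of them therefore has a job vector $x$ with $\sum_jx_j/\lceil a_j\rceil_2\le4d$, which implies $|x_j-\beta_j|\le4d\lceil a_j\rceil_2$. Also $|x_j-\beta_j|\le r_j\le S$ and $|p^T(x-\beta)|\le r_N\le t$. So the base frame is active. ∎

## 4 Tool 2: Counting Witnesses

Let $w(B,s)$ be the number of witnesses of a frame. The next two lemmas work in opposite directions. The bound on $V(s)$ grows in proportion to the volume of the box, while the bound on the expected number of witnesses shrinks at the same rate.

**Lemma 4.** *If $B$ is $\kappa$-regular and $w(B,s)\ge1$, then*
$$V(s)\le10^NN\kappa\cdot w(B,s)\cdot\frac{\prod_{j\in F}s_j}{|G|}.$$

*Proof.* Let $H$ be the set of characters with $\|\chi(g_j)\|_{\mathbb T}\le1/s_j$ for all $j\in F$. Each of them is a witness or vanishes on some $g_j$. Hence $|H|\le w(B,s)+(N-1)\kappa\le N\kappa\,w(B,s)$.

The Fejér kernel
$$\Phi_j(\alpha)=\sum_{|v|<2s_j}\Big(1-\frac{|v|}{2s_j}\Big)e^{2\pi iv\alpha}$$
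satisfies $0\le\Phi_j(\alpha)\le\min\{2s_j,\,1/(8s_j\|\alpha\|_{\mathbb T}^2)\}$. Its coefficients are nonnegative, and at least $1/2$ for $|v|\le s_j$. Orthogonality of characters gives
$$2^{-|F|}V(s)\le\frac1{|G|}\sum_\chi\prod_{j\in F}\Phi_j(\chi(g_j)).$$
Cut the $j$-th copy of $\mathbb R/\mathbb Z$ into the arcs $[a/s_j,(a+1)/s_j)$. The suprema of $\Phi_j$ on these arcs sum to at most $2\big(2s_j+\sum_{a\ge1}s_j/(8a^2)\big)\le5s_j$. If two characters map $(g_j)_{j\in F}$ into the same product of arcs, their difference is in $H$. So the sum over $\chi$ is at most $|H|\prod_{j\in F}5s_j$. ∎

**Lemma 5.** *Let $A$ be $\varphi$-smooth and $\theta=((M+2)\varphi)^M$.*

*(a) If a lattice $L\subseteq\mathbb Z^M$ contains $M$ linearly independent vectors of $[-\Delta,\Delta]^M$, then a column of $A$ lies in any given coset of $L$ with probability at most $\theta/[\mathbb Z^M:L]$.*

*(b) For fixed $\kappa$, $B$ and $s$, and every nonsingular value of $A_B$,*
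$$\mathbb E[w(B,s)\mid A_B]\le(2\theta\gamma^2)^N\frac{|G|}{\prod_{j\in F}s_j}.$$
*This also holds for $A=(p^T,-1)$ and $B=\{k\}\subseteq[d]$, where $p$ is $\varphi$-smooth.*

*Proof.* (a) By summing over cosets, we may assume that the $M$ vectors generate $L$. Translate their half-open parallelepiped by each point of the coset that lies in $[-\Delta,\Delta]^M$. The translates are disjoint, have volume $[\mathbb Z^M:L]$, and lie in a cube of side $(M+2)\Delta$. Each point has probability at most $(\varphi/\Delta)^M$.

(b) Let $\chi$ have order $o$. By (a), $\chi(g_j)$ takes each of its $o$ possible values with probability at most $\theta/o$. At most $2\varepsilon o$ of these values satisfy $0<\|\cdot\|_{\mathbb T}\le\varepsilon$. So the witness condition for $j$ holds with probability at most $2\theta\gamma^2/s_j$. Multiply over the independent columns and sum over $\chi$.

In the scheduling case, the last column is not random, but it generates $G$. Hence at most $2\gamma^2|G|/s_N$ characters meet the condition for $j=N$, and we sum over these only. ∎

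For the rest of this section, let $p$ be $\varphi$-smooth and fix $\kappa=\lceil3d^2\varphi^2/\delta\rceil$. Let $\mathcal E$ be the event that all $p_j\ge\Delta/\kappa$ and all pairwise greatest common divisors are at most $\kappa$. We have $\Pr[p_j<\Delta/\kappa]\le\varphi/\kappa$ and, for $j\ne k$,
$$\Pr[\gcd(p_j,p_k)>\kappa]\le\sum_{o>\kappa}(\varphi/o)^2\le\varphi^2/\kappa.$$
Thus $\Pr[\mathcal E]\ge1-\delta/3$.

On $\mathcal E$, the value of $\kappa$ computed by the algorithm is at most the one just fixed. Every frame in $\mathcal L$ therefore has a witness for our fixed $\kappa$.

Put $\operatorname{vol}(B,s)=\prod_{j\in F}s_j/\Delta$. We have $|G|=p_k\le\Delta$, and $p_k\ge\Delta/\kappa$ on $\mathcal E$. So Lemmas 4 and 5 give a number $K=(d\varphi/\delta)^{O(d)}$ with
$$\mathbb E[w(B,s)]\le K/\operatorname{vol}(B,s),\tag{2}$$
$$V(s)\le K\,w(B,s)\operatorname{vol}(B,s)\qquad\text{if $\mathcal E$ holds and }w(B,s)\ge1.\tag{3}$$

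We also need that base frames of very small volume are rarely active. The proof is in Appendix A.1.

**Lemma 6.** *For a suitable $K=(d\varphi/\delta)^{O(d)}$, all fixed $n,m$ and every base frame with $S,t\le4\Delta$,*
$$\Pr[\mathcal E\text{ holds and }(B,s^\circ)\text{ is active}]\le K\log^3(\Delta)\operatorname{vol}(B,s^\circ).$$

*Proof of Theorem 1.* By Lemma 3, it suffices to bound $\sum_{\mathcal L}V(s)$ on $\mathcal E$.

(b) There are at most $d(\log\Delta+3)^{d+1}$ frames $(\{k\},s)$ with $k\in[d]$ and entries at most $4\Delta$. By (2), each has $\mathbb E[w\operatorname{vol}]\le K$. By Markov's inequality and (3), with probability at least $1-\delta$, the event $\mathcal E$ holds and the sum of $V(s)$ over all these frames that have a witness is at most $3K^2d(\log\Delta+3)^{d+1}/\delta$. This event does not involve $n$ or $m$.

(a) Fix $n$ and $m$. There are $R=O(d\log^2(\Delta)\log(2m))$ base frames with $S,t\le4\Delta$ and $\mu\le2m$, and they do not depend on $p$. Set $\eta=\delta/(3RK\log^3\Delta)$. By Lemma 6, the probability that $\mathcal E$ holds and a base frame of volume less than $\eta$ is active is at most $\delta/3$.

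Now take a base frame of volume at least $\eta$. Summing (2) over its enlargements, and using $\sum_{i\ge0}2^{-i/2}<4$, we get
$$\mathbb E\Big[\sum_sw(B,s)\sqrt{\operatorname{vol}(B,s)}\Big]\le K\sum_s\operatorname{vol}(B,s)^{-1/2}\le\frac{4^dK}{\sqrt\eta}.$$
With probability at least $1-\delta/3$, the total of these sums over all such base frames is at most $W=3R\,4^dK/(\delta\sqrt\eta)$.

With probability at least $1-\delta$, none of the three failures occurs. Then (3) and $w\le w^2$ give
$$\sum_{\mathcal L}V(s)\le K\Big(\sum_{\mathcal L}w(B,s)\sqrt{\operatorname{vol}(B,s)}\Big)^2\le KW^2=(d\varphi/\delta)^{O(d)}(\log\Delta+\log m)^{O(1)}.$$
On $\mathcal E$ we also have $\log\Delta\le\log\kappa+\log p_{\max}$, which completes the proof. ∎

## 5 Tool 3: Smaller Supports

For a general polyhedron $Q$, the sum $y$ is unknown, so Lemma 2 does not apply. Instead we bound the number of distinct points in a solution. In this section $X=P\cap\mathbb Z^N$. The following form of the residue method of [KK26, JOS26] is proved in Appendix A.2.

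**Proposition 2.** *Given a PQ-R and an integer $1\le\xi\le2^N$, one can in time $2^{O(\xi N^2)}(\langle P\rangle+\langle Q\rangle+\log m)^{O(1)}$ find a solution or conclude that no solution has at most $\xi$ distinct points.*

**Lemma 7.** *If $y$ has a decomposition, then it has a balanced one whose set $Z$ of distinct points satisfies*
$$|Z|\le2^N,\qquad|Z|\le(N+1)^2\sigma(A),\qquad|Z|\le(N+1)^2+\log_2V(s)\quad\text{for every }s\ge r.$$

*Proof.* Among the balanced decompositions, choose one whose multiplicity vector $\lambda\in\mathbb Z_{\ge0}^X$ is lexicographically smallest.

Distinct subsets $U,U'\subseteq Z$ of equal size have distinct sums. Otherwise both vectors $\lambda\pm(\mathbf 1_U-\mathbf 1_{U'})$ describe decompositions of $y$. Their sums of squares average to the minimum, so both are balanced. One of them is lexicographically smaller than $\lambda$, which is impossible.

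Write each $z\in Z$ as $e+2c$ with $e\in\{0,1\}^N$ and $c\in\mathbb Z^N_{\ge0}$. Group the points into at most $\sigma(A)$ classes according to $Ae$. If $z=e+2c$ and $z'=e'+2c'$ are in the same class, then $Ac=Ac'$. Hence $e+c+c'$ and $e'+c+c'$ lie in $X$ and have sum $z+z'$. Their difference satisfies $|e_j-e'_j|\le|z_j-z'_j|$, with strict inequality whenever $|z_j-z'_j|\ge2$. As the decomposition is balanced, $\|z-z'\|_\infty\le1$.

In particular, points of $Z$ with the same $e$ coincide, so $|Z|\le2^N$. Moreover, each class lies in a unit cube. Its subsets thus yield at most $(|Z|+1)^{N+1}\le2^{(N+1)^2}$ pairs of size and sum. These pairs are distinct, so a class has at most $(N+1)^2$ points.

For the last bound, fix $z^0\in Z$. For $U\subseteq Z$, the vector $\sum_{z\in U}(z-z^0)$ is a kernel vector bounded by $|Z|s$. By (1),
$$2^{|Z|}\le(|Z|+1)(2|Z|)^NV(s)\le2^{(N+1)^2}V(s).\qquad∎$$

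*Proof of Theorem 3.* Apply Proposition 2 with $\xi=\min\{2^N,(N+1)^2\sigma(A)\}$.

Schedules with all loads in $[L,L']$ form a PQ-R with the constraints $p^Tx+z_1=L'$ and $p^Tx-z_2=L$, where $Q$ requires the job vectors to sum to $n$. Here $N=d+2$ and $\sigma(A)\le4\sigma(p)$. For $C_{\max}$, take $L=0$ and find $L'$ by binary search. For $C_{\min}$, take $L'=p^Tn$ and search for $L$. For $C_{\rm envy}$, Lemma 1 shows that some optimal schedule has smallest load within $2p_{\max}+1$ of the average. Try each such $L$ and search for $L'$. ∎

For Theorem 2 we need that random matrices are regular; see Appendix A.3. Put $\Gamma=2\varphi\log(\Delta)/\delta$.

**Lemma 8.** *Let $A$ be $\varphi$-smooth and $\Delta\ge9\varphi N2^N/\delta$. There is an integer $\kappa=\Gamma^{N^{O(1)}}$ such that, with probability at least $1-2\delta/3$, every set of $M$ columns is a $\kappa$-regular basis.*

*Proof of Theorem 2.* Suppose we know a number $V^*$ such that every balanced decomposition has some $s\ge r$ with $V(s)\le V^*$. Lemma 7 and Proposition 2 then solve the PQ-R in time $(2V^*)^{N^{O(1)}}$ times a polynomial. We run two versions of this method in parallel. Let $\rho=(2M\|A\|_\infty+1)^M$.

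The first version takes $V^*=(3\rho)^N$, which is always valid by Lemma 1. If $\Delta<9\varphi N2^N/\delta$, this is $\Gamma^{N^{O(1)}}$ and we are done.

The second version applies if every set of $M$ columns is a basis. It computes the least $\kappa$ for which all bases are $\kappa$-regular. It then computes $V(s)$, by Fact 1, for all frames with entries at most $2\rho$ that have a witness. Let $V^*$ be the maximum of these values and $(3\gamma^3)^N$.

To see that this is valid, take a balanced decomposition, set $s_j=\lceil r_j\rceil_2$, and let $B$ index the $M$ largest entries of $s$. This frame fits. By Proposition 1, either it has a witness, or $s_j\le\gamma^3$ for all $j\in F$ and hence $V(s)\le(3\gamma^3)^N$.

For the running time, fix $\kappa$ as in Lemma 8; increasing $\kappa$ only adds witnesses. Let $\mathcal E'$ be the event in that lemma. For each $(B,s)$, Lemmas 4 and 5 give
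$$\mathbb E\big[V(s)\cdot\mathbf 1\{\mathcal E'\text{ and }w(B,s)\ge1\}\big]\le10^NN\kappa(2\theta\gamma^2)^N=\Gamma^{N^{O(1)}}.$$
There are at most $2^N\cdot O(M\log(M\Delta))^N=\Gamma^{N^{O(1)}}$ frames to consider. By Markov's inequality, with probability at least $1-\delta$, the event $\mathcal E'$ holds and $V^*=\Gamma^{N^{O(1)}}$. Computing $V^*$ then takes time $\Gamma^{N^{O(1)}}$ as well. This event depends only on $A$. ∎

## 6 Conclusion and Future Work

The doubly exponential cost of high-multiplicity scheduling disappears with high probability for random or randomly perturbed processing times. It also disappears for every vector with polynomially many subset sums. Theorems 1 and 2 bound the running time with high probability, not in expectation, and our worst-case bound for $C_{\rm envy}$ retains the factor $p_{\max}$.

We do not know whether the factor $(\log\Delta)^{O(d)}$ in Theorem 1(b) can be removed. Theorem 2 requires all entries of $A$ to be random. A version that perturbs only the numerical data of a structured matrix would cover applications such as deadlines and setup times.

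## A Omitted Proofs

### A.1 Active Base Frames

Let $Y\ge1$ be an integer. Let $\tau(a)$ be the number of divisors of $a$ for $1\le a\le9Y\Delta$, and put $\tau(a)=0$ otherwise. The classical estimate for the second moment of the divisor function gives
$$9Y\Delta\le\|\tau\|_2^2=O(Y\Delta\log^3(Y\Delta)).$$

**Lemma 9.** *Let $D\subseteq[1/2,Y]$ be a set of reals whose differences are integers, and let $f(a)=|\{(v,h)\in D\times[\Delta]\mid\lfloor vh\rfloor=a\}|$. Then $\|f\|_2\le5\|\tau\|_2$.*

*Proof.* The number $\|f\|_2^2$ is at most the number of quadruples with $|vh-v'h'|<1$. With $c=v'-v\in\mathbb Z$, this inequality reads $|v(h-h')-ch'|<1$.

If $c=0$, then $|h-h'|\le1$. Since $|D|\le Y$, there are at most $3Y\Delta$ such quadruples.

If $c\ne0$, then $h-h'$ is nonzero and has the sign of $c$. Moreover, $|c|h'\in\{a,a+1\}$ for $a=\lfloor v|h-h'|\rfloor$. The quadruple is determined by this sign, the pair $(v,|h-h'|)$ and the factorization $|c|\cdot h'$. So there are at most $2\sum_af(a)(\tau(a)+\tau(a+1))\le4\|f\|_2\|\tau\|_2$ such quadruples.

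Hence $\|f\|_2^2\le\|\tau\|_2^2+4\|f\|_2\|\tau\|_2$, which implies the claim. ∎

*Proof of Lemma 6.* We distinguish two kinds of vectors $x$ that can make the frame active. Note that $x_j\ne x^\circ_j$ implies $|x_j-\beta_j|\ge1/2$.

Case 1: $x_j=x^\circ_j$ for all $j\ne k$. On $\mathcal E$ we have
$$\frac12\le|x_k-\beta_k|\le\frac{t+d\Delta/2}{p_k}\le3d\kappa.$$
This leaves $O(d\kappa)$ values of $x_k$. Given one of them and the other processing times, at most $4t+1$ values of $p_k$ satisfy $|p^T(x-\beta)|\le t$. So this case has probability $O(d\kappa\varphi t/\Delta)\le O(d\kappa\varphi)\operatorname{vol}(B,s^\circ)$.

Case 2: $x_j\ne x^\circ_j$ for some $j\ne k$. Fix $j$, the sign of $x_j-\beta_j$, and all $x_i$ with $i\in[d]\setminus\{j,k\}$. For each $j$ there are at most $2\prod_{i\in[d]\setminus\{j,k\}}9ds^\circ_i$ choices. Condition on the corresponding $p_i$. Let $Y=4ds^\circ_j$, and let $D\subseteq[1/2,Y]$ be the set of possible values of $|x_j-\beta_j|$.

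For $v\in D$ and $p_k=q$, a suitable integer $x_k$ exists only if $vp_j\in\alpha+[-t,t]+q\mathbb Z$, where $\alpha$ does not depend on $p_j$. Subtract the smallest such value of $p_j$ from the others. This shows that their number is at most
$$1+|\{h\in[\Delta]\mid|vh-cq|\le2t\text{ for some integer }c\ge0\}|.$$
The choice $c=0$ allows at most $4t$ values of $h$. For $c\ge1$, the product $cq$ is at most $Y\Delta+2t\le9Y\Delta$ and lies within $2t+1$ of $\lfloor vh\rfloor$. Summing over $v$ and $q$, the number of suitable pairs $(p_j,p_k)$ is at most
$$(4t+1)Y\Delta+\sum_{|a-a'|\le2t+1}f(a)\tau(a')\le(4t+1)Y\Delta+(4t+3)\|f\|_2\|\tau\|_2.$$
By Lemma 9 this is $O(tY\Delta\log^3(Y\Delta))$. Each pair has probability at most $\varphi^2/\Delta^2$, and $Y\le16d\Delta$. Summing over the choices fixed above, this case has probability at most $d^{O(d)}\varphi^2\log^3(\Delta)\operatorname{vol}(B,s^\circ)$. ∎

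### A.2 From Small Support to an Algorithm

*Proof of Proposition 2.* For $a\in\{0,\dots,N-1\}^N$, let $X_a=\{z\in X\mid z\equiv a\bmod N\}$ and
$$C_a=\operatorname{conv}\big(\{0\}\cup\{m\cdot(z,1)\mid z\in X_a\}\big).$$
Linear optimization over $\operatorname{conv}X_a$ or $C_a$ amounts to an ILP in $N$ variables. By [GLS88, Chapter 6], we can therefore separate over $C_a$, and write any rational point of $\operatorname{conv}X_a$ as a convex combination of at most $N+1$ points of $X_a$. Both take time $N^{O(N)}$ times a polynomial.

For every set of at most $\xi$ residues $a$, search for integer points $(y_a,m_a)\in C_a$ with $\sum_am_a=m$ and $\sum_ay_a\in Q$. An integer point of a polytope in $\mathbb R^k$, given by a separation oracle and a bounding ball, can be found deterministically with $k^{O(k)}$ times polynomially many operations and oracle calls [Dad12, Chapter 7]. Here $k\le\xi(N+1)$ and $\xi\le2^N$, so the total time is as claimed. If a solution with at most $\xi$ distinct points exists, one of the searches succeeds.

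Conversely, let $(y_a,m_a)\in C_a$ be integral with $m_a\ge1$. We split $y_a$ using the integer decomposition property from [KK26]. Write $y_a=\sum_{i=0}^N\lambda_iv^i$ with $v^i\in X_a$, $\lambda_i\ge0$ and $\sum_i\lambda_i=m_a$. Take $\lfloor N\lambda_i\rfloor$ copies of each $v^i$. These are at least $N(m_a-1)$ copies, so we can form $m_a-1$ groups of $N$ consecutive ones.

The average of each group lies in $P$. It is integral because the $v^i$ are congruent modulo $N$. Subtracting these averages from $y_a$ leaves an integral convex combination of the $v^i$, which is the last point. Only $O(N)$ distinct groups occur, so the points and their multiplicities can be computed in polynomial time. ∎

### A.3 Regularity of Random Matrices

*Proof of Lemma 8.* Let $\varepsilon=\delta/(9\varphi N2^N)$, so that $\varepsilon\Delta\ge1$. Fix a set $B$ of $M$ columns, and let $D_0=1,D_1,\dots,D_M$ be the leading principal minors of $A_B$. As a function of the $i$-th diagonal entry, $D_i$ is affine with slope $D_{i-1}$. If $D_{i-1}\ne0$, at most $3\varepsilon\Delta$ values of this entry give $|D_i|\le\varepsilon\Delta|D_{i-1}|$.

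A union bound shows that, with probability at least $1-3\varepsilon\varphi M2^N\ge1-\delta/3$, all $B$ have $|\det A_B|\ge(\varepsilon\Delta)^M$. Cramer's rule then gives $\|A_B^{-1}A_j\|_\infty\le(M/\varepsilon)^M$.

Now let $A_B$ be nonsingular and $j\notin B$. The index $[G:\langle g_j\rangle]$ is the number of homomorphisms $\mathbb Z^M\to\mathbb R/\mathbb Z$ that vanish on $A_j$ and on the columns of $A_B$. Such a homomorphism has order $o\le(M\Delta)^M$. Its kernel has index $o$ and contains $M$ linearly independent vectors of $[-\Delta,\Delta]^M$.

There are at most $o^M$ homomorphisms of order $o$. By Lemma 5(a), each one with such a kernel vanishes on $M+1$ given columns with probability at most $(\theta/o)^{M+1}$. Counting the index as zero for singular $A_B$, we obtain
$$\mathbb E\big[[G:\langle g_j\rangle]\big]\le\theta^{M+1}\sum_{o\le(M\Delta)^M}\frac1o\le\theta^{M+1}(1+M\log(M\Delta)).$$
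By Markov's inequality, with probability at least $1-\delta/3$, none of the at most $N2^N$ indices exceeds $3N2^N/\delta$ times this bound. This threshold and $(M/\varepsilon)^M$ are both $\Gamma^{N^{O(1)}}$. Take $\kappa$ to be the ceiling of their maximum. ∎
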